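# Sharp limits on the accuracy of robust regression for heavily twice-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Djelladj, Benseradj and Guessoum (2026) obtained a uniform rate for a kernel M-estimator from twice-censored data. Their estimator ignores the covariates of the censored subjects. We ask how accurate any estimator can be when the probability $p$ of an uncensored response is small and the two independent censoring times have the most favorable continuous laws. The response is assumed to have a density bounded above and below on a compact interval. Put $k=\log(1/p)/\log\log(1/p)$. As $p\to0$, the smallest information bound for the mean of a nonconstant monotone Lipschitz score is asymptotic to an explicit constant times $1/(pk^2)$. For the distribution function at its worst point, it is asymptotic to $1/(4pk)$. In a twice differentiable regression model with $d$ covariates, when $np$ grows at least as a power of $n$, the best uniform risk has order $(\log n/(npk^2))^{2/(4+d)}$. Without the covariates of the censored subjects, the factor $k^2$ is lost. We also find, up to constants, the minimax risk under each censoring law that satisfies a quantitative support condition, and we attain it without knowing that law.

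**Key Words:** Information bound, M-estimator, Minimax lower bound, Robust regression, Twice-censoring.

**Mathematical Subject Classification:** 62G08, 62G20, 62N01.

## 1. Introduction

Let $T$ be a lifetime, $X$ a covariate in $\mathbb R^d$ and $\psi$ a monotone score in the sense of Huber (1964). The robust regression function $m(x)$ is the root in $\theta$ of
$$\mathbb E[\psi(T-\theta)\mid X=x]=0 .$$
Kernel estimators of $m$ from complete data go back to Tsybakov (1982) and Härdle (1984). For twice differentiable regression functions, the benchmark for uniform estimation is the rate $(\log n/n)^{2/(4+d)}$ of Stone (1982).

Under right-censoring, Lemdani and Ould-Saïd (2017) estimated $m$ by weighting the uncensored responses. Censored responses can also be used, through unbiased transformations of the data; see Leurgans (1987), Fan and Gijbels (1994) and Rubin and van der Laan (2007).

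When censoring acts on both sides, one observes $Y=\max(\min(T,R),L)$ and a label saying which variable was seen. In the double censoring of Turnbull (1974), $L\le R$. In the twice-censoring of Patilea and Rolin (2006), $L$ and $R$ are independent. For the latter scheme, Kebabi and Messaci (2012) studied mean regression, and Volgushev and Dette (2013) studied quantile regression. Djelladj et al. (2026) proposed a weighted kernel M-estimator with almost sure uniform error $O(\sqrt{\log n/(nh^d)}+h^2)$ at bandwidth $h$.

These results concern a fixed censoring law. Djelladj et al. (2026) also report that accuracy falls as the percentage of censoring rises, and about 64% of the responses in their application are censored. Their estimator uses censored subjects only to compute product-limit weights. It is therefore natural to ask how much of the loss can be recovered.

Our main goal is to answer this question when the probability $p$ of an uncensored response tends to zero. We prove a lower bound valid for all continuous laws of $L$ and $R$, even if these laws are known, and we construct laws that attain it. For a nonconstant monotone Lipschitz score, and a density bounded above and below on a compact interval, the three schemes compare as follows.

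| Censoring scheme | Order of the smallest information bound |
|---|---|
| Right only, or left only | $1/p$ |
| Twice-censoring | $\dfrac1p\left(\dfrac{\log\log(1/p)}{\log(1/p)}\right)^2$ |
| Double censoring | $1$ |

The first and last lines are elementary. The middle line, for which we obtain the exact constant, is the main result. We then derive the corresponding minimax rates for $m$.

The logarithms come from the independence of $L$ and $R$. The probability $G(t)=\mathbb P(L<t)\mathbb P(R>t)$ of observing a lifetime $t$ has average $p$. Where $G$ has a narrow high peak, the censored observations measure the distribution function of $T$ accurately. To be useful, each of $k$ such peaks must have height about $pk$. But each climb to that height multiplies $\mathbb P(L<t)$ by about $k$, so $k^k$ cannot be much larger than $1/p$.

The closest earlier work known to us is Jewell et al. (2006), who optimize over the monitoring law for current status data. Our information calculus is that of van der Vaart (1991) and Bickel et al. (1993). The construction uses Neyman allocation and the classical choice of cells in $L^1$ quantization (Graf and Luschgy, 2000), whose constant reappears in our limit. We know of no earlier bound of this kind for twice-censoring.

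Section 2 introduces the model and the estimator, and Section 3 states the results. Section 4 treats the other two schemes, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Model and estimator

We suppose that $(X,T)$, $L$ and $R$ are independent. After an affine change of time, $T\in[0,1]$, while $L$ and $R$ are real. A *censoring law* is a pair $Q=(F^L,F^R)$ of continuous distribution functions. Set
$$S^R=1-F^R,\qquad G=F^LS^R,\qquad p(Q)=\int_0^1G(t)\,dt .$$
We observe $n$ independent copies of $(X,O)$, where $O=(Y,\delta)$. Here $\delta=0$ if $L<T<R$, $\delta=1$ if $L<R<T$, and $\delta=2$ if $\min(T,R)\le L$.

For $\kappa>0$, let
$$\mathcal Q(\kappa)=\{Q:\ F^L(0)\ge\kappa,\ F^R(0)\ge\kappa,\ S^R(1)\ge\kappa\}.$$
The support condition (13) of Djelladj et al. (2026) says that $Q\in\mathcal Q(\kappa)$ for some $\kappa>0$.

We write $\mathbb E_Q$ for expectation under the *reference law*, in which $T$ is uniform on $[0,1]$. Under this law, $p(Q)=\mathbb P(\delta=0)$. Integrals without limits are over $[0,1]$.

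For a statistic of the form $W=c+w_\delta(Y)\mathbf 1_{[0,1]}(Y)$, independence gives
$$\mathbb E_Q[W\mid T=t]=c+G(t)w_0(t)+\int_0^tw_1F^L\,dF^R+\int_0^1w_2\,dF^L-\int_0^tw_2S^R\,dF^L. \tag{1}$$
We call $W$ an *unbiased transformation* of $\varphi$ if this equals $\varphi(t)$ for almost every $t$. Djelladj et al. (2026) use $\mathbf 1_{\{\delta=0\}}\varphi(Y)/G(Y)$.

Let $L^2_0$ be the space of $a\in L^2[0,1]$ with $\int a=0$, and write $A(t)=\int_0^ta$. The score $U_a=\mathbb E_Q[a(T)\mid O]$ has the above form, with $c=0$ and
$$w_0=a,\qquad w_1(t)=-\frac{A(t)}{1-t},\qquad w_2(t)=\frac{S^R(t)A(t)}{1-(1-t)S^R(t)}. \tag{2}$$
The Fisher information in the direction $a$ is therefore
$$I_Q(a)=\mathbb E_QU_a^2=\int Ga^2\,dt+\int\frac{A^2}{1-t}F^L\,dF^R+\int\frac{(S^RA)^2}{1-(1-t)S^R}\,dF^L. \tag{3}$$
The information bound for estimating $\mathbb E\varphi(T)$, with $Q$ known, is
$$V(\varphi,Q)=\sup_{a\in L^2_0}\frac{(\int\varphi a)^2}{I_Q(a)},\qquad 0/0:=0. \tag{4}$$
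If $W$ is a square integrable unbiased transformation of $\varphi$, then $\int\varphi a=\mathbb E_Q[WU_a]$. Hence
$$V(\varphi,Q)\le\operatorname{Var}_QW. \tag{5}$$

Now let $Q\in\mathcal Q(\kappa)$, so that $\kappa^2\int a^2\le I_Q(a)\le\int a^2$. By the Riesz theorem, there is a unique $a^*\in L_0^2$ with $\mathbb E_Q[U_{a^*}U_a]=\int\varphi a$ for all $a\in L^2_0$. It follows that
$$W^*_{\varphi,Q}=\int\varphi+U_{a^*} \tag{6}$$
is an unbiased transformation of $\varphi$, and that $V(\varphi,Q)=I_Q(a^*)=\int\varphi a^*$.

We now turn to regression. The interval $\Theta$, the constant $B$ and the kernel $K$ are specified in Section 3. Put
$$\varphi_\theta(t)=\psi(t-\theta),\qquad \mathcal V(Q)=\sup_{\theta\in\Theta}V(\varphi_\theta,Q),\qquad r_n(v)=\Big(\frac{v\log n}{n}\Big)^{2/(4+d)}.$$
Let $n_1=\lfloor n/2\rfloor$, and let $\Theta_n$ consist of $n+1$ equally spaced points spanning $\Theta$. Given statistics $W_\theta$ and a number $v>0$, set $h=r_n(v)^{1/2}$ and
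$$\widehat\Psi(x,\theta)=\frac1{(n-n_1)h^d}\sum_{i>n_1}K\Big(\frac{x-X_i}h\Big)W_\theta(O_i),\qquad \widehat m(x)=\operatorname*{arg\,min}_{\theta\in\Theta_n}|\widehat\Psi(x,\theta)|. \tag{7}$$
In case of ties, take the smallest minimizer.

When $Q$ is unknown, we estimate it from the first $n_1$ observations. Let $H_{j,n}$ be their empirical version of $H_j(t)=\mathbb P(Y\le t,\delta=j)$, and put
$$\gamma=\frac1{50(4+d)}.$$
Consider all pairs formed by a lifetime density with values in $[1/B,B]$ and a censoring law in $\mathcal Q(n^{-\gamma})$. Choose a pair $(\widehat f,\widehat Q)$ whose functions $H_j$ minimize $\max_j\|H_j-H_{j,n}\|_\infty$ to within $1/n$. These functions are continuous, so the choice can be made measurably from a countable dense family. We denote by $\widehat m^*$ the estimator (7) with $W_\theta=W^*_{\varphi_\theta,\widehat Q}$ and $v=\mathcal V(\widehat Q)$.

## 3. Assumptions and main results

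Let $\Omega=[1/4,3/4]^d$, and let $\Theta\subset(0,1)$ be a compact interval of positive length. The regression results use the following assumptions.

**M** The score $\psi$ is nondecreasing and Lipschitz, and $\psi(0)=0$. Its derivative is bounded away from zero almost everywhere in a neighborhood of $0$.

**K** The kernel $K$ is a symmetric Lipschitz probability density supported in $[-1,1]^d$.

**P** The law of $(X,T)$ belongs to the class $\mathcal P$ of laws on $[0,1]^d\times[0,1]$ such that:

(i) the density $f_X(x)$ and the conditional density $f(t\mid x)$ take values in $[1/B,B]$;

(ii) for each $\theta\in\Theta$, the function $\Psi(x,\theta)=f_X(x)\,\mathbb E[\varphi_\theta(T)\mid X=x]$ has continuous second partial derivatives in $x$, bounded by $B$;

(iii) $m(x)\in\Theta$ for all $x$.

Here $B\ge B_0(\psi,\Theta)$, a constant defined before Lemma A6.

**Discussion on assumptions.** Assumption M covers the identity, Huber's score and the score $u/\sqrt{1+u^2}$ used by Djelladj et al. (2026). Unlike them, we do not let the score depend on $x$. Assumption P(ii) is their smoothness condition. Their support condition already makes $T$ bounded, but the density bounds in P(i) are an additional restriction. These bounds imply $p(Q)/B\le\mathbb P(\delta=0)\le Bp(Q)$ throughout $\mathcal P$.

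For small $p$, write
$$k_p=\frac{\log(1/p)}{\log\log(1/p)}.$$

**Theorem 3.1.** *Let $\varphi$ be nondecreasing and Lipschitz on $[0,1]$. Then*
$$\lim_{p\to0}\ pk_p^2\inf_{Q:\,p(Q)\le p}V(\varphi,Q)=\frac1{16}\Big(\int_0^1\sqrt{\varphi'(t)}\,dt\Big)^4. \tag{8}$$
*For the distribution function,*
$$\lim_{p\to0}\ pk_p\inf_{Q:\,p(Q)\le p}\ \sup_{0\le s\le1}V(\mathbf 1_{[0,s]},Q)=\frac14. \tag{9}$$
*Both limits are unchanged if $Q$ is required to satisfy the support condition.*

**Remark 3.1.** The uniform reference law is only a normalization. Suppose that $T$ has a density $f$ bounded above and below on $[0,1]$. Extend its distribution function to an increasing homeomorphism of $\mathbb R$, and apply this map to $T$, $L$ and $R$. Theorem 3.1 then holds under the constraint $\mathbb P(\delta=0)\le p$, with $\int\sqrt{\varphi'f}$ in place of $\int\sqrt{\varphi'}$.

Define the minimax risk
$$\mathcal R_n(Q)=\inf_{\widetilde m}\ \sup_{P\in\mathcal P}\ \mathbb E\sup_{x\in\Omega}|\widetilde m(x)-m(x)|,$$
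where the estimator $\widetilde m$ may depend on $Q$. Let $\mathcal R_n^0(Q)$ be the same quantity for estimators based only on $(Y_i,\delta_i,X_i\mathbf 1_{\{\delta_i=0\}})_{i\le n}$. In the next two theorems, the constants depend only on $\psi,\Theta,B,K,d$ and, where it appears, $\xi$. In particular, they do not depend on the censoring law.

**Theorem 3.2.** *Suppose that M, K and P hold. There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and $Q\in\mathcal Q(n^{-\gamma})$,*
$$c\,r_n(\mathcal V(Q))\le\mathcal R_n(Q)\le C\,r_n(\mathcal V(Q))$$
*and*
$$\sup_{P\in\mathcal P}\mathbb P\Big(\sup_{x\in\Omega}|\widehat m^*(x)-m(x)|>C\,r_n(\mathcal V(Q))\Big)\le Cn^{-2}. \tag{10}$$
*In particular, for fixed $P\in\mathcal P$ and a fixed $Q$ satisfying the support condition, the uniform error of $\widehat m^*$ is almost surely at most $Cr_n(\mathcal V(Q))$ for all large $n$.*

**Theorem 3.3.** *Suppose that M, K and P hold. Let $p=p_n\to0$, with $np\ge n^\xi$ for some $\xi\in(0,1)$. Then*
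$$\inf_{Q:\,p(Q)\le p}\mathcal R_n(Q)\asymp\Big(\frac{\log n}{np\,k_p^2}\Big)^{2/(4+d)}, \tag{11}$$
$$\inf_{Q:\,p(Q)\le p}\mathcal R^0_n(Q)\asymp\Big(\frac{\log n}{np}\Big)^{2/(4+d)}. \tag{12}$$
*If moreover $p\ge2n^{-\gamma}$, there are laws $Q_n\in\mathcal Q(n^{-\gamma})$ with $p(Q_n)\le p$ under which $\widehat m^*$ attains the rate (11).*

**Remark 3.2.** The lower bound in (12) applies to the M-estimator of Djelladj et al. (2026), with its product-limit weights and any kernel. The bandwidth may be deterministic or chosen by either of their cross-validation criteria, since neither criterion involves the covariate of a censored subject.

**Remark 3.3.** Let $p=n^{-b}$ with $0<b<1$, and put $N=np$, the order of the number of uncensored responses. The rates (12) and (11) become, respectively,
$$\Big(\frac{\log N}{N}\Big)^{2/(4+d)}\qquad\text{and}\qquad\Big(\frac{(\log\log N)^2}{N\log N}\Big)^{2/(4+d)}.$$
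The censored subjects outnumber the uncensored ones by a power of $N$. They can improve the logarithmic factor, but no censoring law lets them improve the exponent of $N$.

### 3.1. The case of classical regression

For $\psi(u)=u$, the function $m$ is the conditional mean, and (12) bounds from below the risk of the adjusted Nadaraya–Watson estimator of Djelladj et al. (2026). By Remark 3.1, the smallest information bound for the mean of a lifetime with density $f$ is
$$\frac{1+o(1)}{16\,p\,k_p^2}\Big(\int_0^1\sqrt{f(t)}\,dt\Big)^4 .$$

## 4. Comparison with other censoring schemes

We verify the other two lines of the table in Section 1. Let $\varphi$ be nondecreasing, Lipschitz and nonconstant. In each scheme, the information bound is (4), with $I_Q(a)=\mathbb E(\mathbb E[a(T)\mid O])^2$.

**One-sided censoring.** Under right-censoring alone, $G=S^R$ is nonincreasing. Thus $\int G\le p$ gives $S^R(\eta)\le p/\eta$. Choose $\eta>0$ such that $\varphi$ is not constant on $[\eta,1]$, and choose $a\in L_0^2$ supported there with $\int\varphi a\ne0$. On $\{R\le\eta\}$ we have $\mathbb E[a(T)\mid O,R]=0$. Jensen's inequality gives $I_Q(a)\le(p/\eta)\int a^2$, and hence $V(\varphi,Q)\ge c/p$.

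Inverse weighting with $G\equiv p$ attains this order. Left-censoring follows by reversing time.

**Double censoring.** Take $L$ uniform on $[-1,2]$ and $R=L+3p$, with $p<1/3$. Then $\mathbb P(\delta=0)=p$. The statistic
$$W=\varphi(1)-3\varphi'(Y)\mathbf 1_{\{\delta=2,\ 0\le Y\le1\}}$$
has conditional mean $\varphi(1)-\int_t^1\varphi'=\varphi(t)$ given $T=t$, and it is bounded uniformly in $p$. By (5), the information bound stays bounded. It is always at least $\operatorname{Var}\varphi(T)$. This reflects the known root-$n$ estimability of smooth functionals from current status data (Huang and Wellner, 1995).

## 5. Conclusion

In the model considered here, the largest effective sample size for robust regression under heavy twice-censoring has order $npk_p^2$. It has order $np$ if the covariates of the censored subjects are ignored.

These statements compare the best censoring laws for a given $p$. They do not bound the gain over inverse weighting at an individual law with very uneven $G$. The risk at an individual law is described by Theorem 3.2. The extremal laws and the estimator $\widehat m^*$ serve to prove sharpness, and we make no claim about their finite-sample use. The constants are exact for the information bounds only, and we have not optimized $\gamma$.

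## Appendix. Proofs

Lemmas A1 and A2 give the two halves of Theorem 3.1. Lemmas A3 and A4 control the efficient transformation and the effect of estimating $Q$. Lemmas A5 and A6 transfer variance bounds to regression.

Throughout, $\ell=\log(1/p)$ and $k=k_p$. For an interval $J$, let $a_J$ equal $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. Let $A_J(t)=\int_0^ta_J$. If $\varphi$ is nondecreasing and Lipschitz, and $c_J$ is its value at the midpoint of $J$, then
$$\int_J|\varphi-c_J|=\int\varphi a_J=\int\varphi'|A_J|,\qquad \int|A_J|=\frac{|J|^2}4,\qquad \|A_J\|_\infty=\frac{|J|}2. \tag{A1}$$

**Lemma A1.** *Let $0<\varepsilon<1/4$ and $p\le p_0(\varepsilon)$. For every $Q$ with $p(Q)\le p$, there are intervals $J_1,\dots,J_N\subset[\varepsilon,1-\varepsilon]$ with disjoint interiors such that*
$$N\le(1+2\varepsilon)k,\qquad |J_j|\le\frac1{\varepsilon k},\qquad \sum_j|J_j|\ge1-3\varepsilon,\qquad \sum_jI_Q(a_{J_j})\le(1+\varepsilon)p .$$

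*Proof.* Put $\alpha=p\log\ell$ and $\beta=p\ell/(\log\ell)^3$, so that $p<\alpha<\beta<1$ for small $p$. Call a *peak* a connected component of $\{t\in[0,1]:G(t)>\alpha\}$ that contains a point where $G>\beta$. By Markov's inequality, the peaks have total length at most $1/\log\ell$.

A peak not containing $0$ has a left endpoint $s$ with $G(s)=\alpha$, and it contains a point $t>s$ with $G(t)>\beta$. Since $S^R$ is nonincreasing,
$$F^L(s)\ge\alpha\ge p,\qquad \frac{F^L(t)}{F^L(s)}\ge\frac{G(t)}{G(s)}>\frac\beta\alpha .$$
The peaks are disjoint and $F^L\le1$, so $r$ such peaks force $p(\beta/\alpha)^r\le1$. As $\log(\beta/\alpha)\sim\log\ell$, there are at most $(1+o(1))k$ peaks, uniformly in $Q$.

Remove the peaks from $[\varepsilon,1-\varepsilon]$, cut what remains at the multiples of $1/(\varepsilon k)$, and discard single points. For small $p$, the resulting intervals satisfy the first three claims, and $G\le\beta$ on each of them.

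Where $G\le\beta$, we have $F^L\le\min(1,\beta/S^R)$. Since $S^R(R)$ is uniform,
$$\int_{\{G\le\beta\}}F^L\,dF^R\le\int_0^1\min(1,\beta/u)\,du\le\beta(1+\ell).$$
The same bound holds for $\int_{\{G\le\beta\}}S^R\,dF^L$. Moreover $1-(1-t)S^R\ge tS^R$, so the last integrand in (3) is at most $A^2S^R/t$. Therefore
$$\sum_jI_Q(a_{J_j})\le p+\frac{2\beta(1+\ell)}{\varepsilon(\varepsilon k)^2}=p\Big(1+O\Big(\frac1{\varepsilon^3\log\ell}\Big)\Big).\qquad\square$$

**Lemma A2.** *Let $0<\varepsilon<1/4$, $M\ge1$, $p\le p_0(\varepsilon,M)$ and $N=\lfloor(1-\varepsilon)k\rfloor$. Partition $[0,1]$ into consecutive intervals $J_1,\dots,J_N$ of length at least $1/(MN)$. Let $g$ be a probability density with values in $[1/M,M]$ which, on each $J_j$, is Lipschitz with variation at most $M$.*

*Then there is $Q\in\mathcal Q(p/(2M))$ with $p(Q)\le p$ and the following property. For every bounded measurable $\varphi$ and all numbers $c_j$ with $|c_j|\le\|\varphi\|_\infty$, there is an unbiased transformation $W$ of $\varphi$ such that $|W|\le C/p$ and*
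$$p\,\mathbb E_Q(W-c_1)^2\le\frac1{1-\varepsilon}\sum_j\int_{J_j}\frac{(\varphi-c_j)^2}{g}+\frac2\ell\sum_{j<N}(c_{j+1}-c_j)^2+\frac C{\ell^3}. \tag{A2}$$
*Here $C$ depends only on $M$ and on an upper bound for $\|\varphi\|_\infty$.*

*Proof.* Let $u_1<\dots<u_{N-1}$ be the interior endpoints, and let $\tau=\ell^{-4}$. Outside the intervals $(u_j-\tau,u_j+\tau)$, set $G=(1-\varepsilon)pg$. Set $G(u_j)=p\ell$, and interpolate linearly on both halves of each such interval. For small $p$, the function $G$ is Lipschitz and
$$G\ge\frac p{2M},\qquad \int G\le(1-\varepsilon)p+2N\tau p\ell\le p .$$

Let $\Lambda_+(t)$ and $\Lambda_-(t)$ be the positive and negative variations of $\log G$ on $[0,t]$. Define
$$F^L=2G(0)e^{\Lambda_+},\qquad S^R=\tfrac12e^{-\Lambda_-}\qquad\text{on }[0,1].$$
Then $F^LS^R=G$. Each climb to a point $u_j$ contributes at most $\log(2M\ell)$ to $\Lambda_+(1)$, and the variation of $g$ contributes at most $M^2$ per cell. Hence, for small $p$,
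$$\Lambda_+(1)\le N\big(\log(2M\ell)+M^2\big)\le(1-\varepsilon/2)\ell,\qquad F^L(1)\le2Mp^{\varepsilon/2}<1 .$$
Thus $F^L$ and $1-S^R$ extend to continuous distribution functions carried by $[-1,2]$. The resulting $Q$ lies in $\mathcal Q(p/(2M))$, because $F^L(0)=2G(0)$, $F^R(0)=1/2$ and $S^R(1)\ge G(1)$.

On $[u_j,u_j+\tau]$, the function $G$ decreases and $F^L$ is constant. So
$$\nu_j:=\int_{u_j}^{u_j+\tau}F^L\,dF^R=G(u_j)-G(u_j+\tau)\ge p\ell/2 .$$
Let $w_1=(c_{j+1}-c_j)/\nu_j$ on $[u_j,u_j+\tau]$ for $j<N$, and let $w_1=0$ elsewhere. Put
$$\bar\varphi(t)=c_1+\int_0^tw_1F^L\,dF^R,\qquad W=c_1+\mathbf 1_{\{\delta=0\}}\frac{\varphi(Y)-\bar\varphi(Y)}{G(Y)}+\mathbf 1_{\{\delta=1\}}w_1(Y).$$
By (1), $W$ is an unbiased transformation of $\varphi$. Since $|\bar\varphi|\le\|\varphi\|_\infty$, we have $|W|\le C/p$. Finally,
$$\mathbb E_Q(W-c_1)^2\le\int\frac{(\varphi-\bar\varphi)^2}G+\sum_{j<N}\frac{(c_{j+1}-c_j)^2}{\nu_j}.$$
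The intervals $(u_j-\tau,u_j+\tau)$ contribute at most $CN\tau/p\le C/(p\ell^3)$ to the integral. Outside them, $\bar\varphi=c_j$ on $J_j$. This proves (A2). $\square$

***Proof of Theorem 3.1.*** Put $D=\int\sqrt{\varphi'}$ and fix $0<\varepsilon<1/4$. Choose a continuous $\chi$ with $0\le\chi\le\|\varphi'\|_\infty$ and $\int|\varphi'-\chi|\le\varepsilon^2$. Then $|\int\sqrt\chi-D|\le\varepsilon$.

*Lower bounds.* Take the intervals of Lemma A1 and set $a=\sum_ja_{J_j}$. Both $a_{J_j}$ and $A_{J_j}$ vanish outside $J_j$, so $I_Q(a)=\sum_jI_Q(a_{J_j})\le(1+\varepsilon)p$. By (A1) and the Cauchy–Schwarz inequality,
$$\int\varphi a\ge\frac14\sum_j|J_j|^2\min_{J_j}\chi-\frac\varepsilon k\ge\frac1{4N}\Big(\sum_j|J_j|\min_{J_j}\sqrt\chi\Big)^2-\frac\varepsilon k .$$
The intervals miss a set of length at most $3\varepsilon$, and $\sqrt\chi$ is uniformly continuous. For small $p$, the last sum is therefore at least $D-C\varepsilon$, with $C$ depending only on $\varphi$. Hence, uniformly in $Q$,
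$$k\int\varphi a\ge\frac{(D-C\varepsilon)_+^2}{4(1+2\varepsilon)}-\varepsilon. \tag{A3}$$
Insert this in (4), and let $p\to0$ and then $\varepsilon\to0$. This gives the lower bound in (8), which is trivial if $D=0$.

If $s_j$ is the midpoint of $J_j$, then $|\int\mathbf 1_{[0,s_j]}a_{J_j}|=|J_j|/2$. Consequently,
$$\sup_sV(\mathbf 1_{[0,s]},Q)\ge\frac{\sum_j|J_j|^2/4}{\sum_jI_Q(a_{J_j})}\ge\frac{(1-3\varepsilon)^2}{4(1+2\varepsilon)(1+\varepsilon)pk}.$$
This gives the lower bound in (9).

*Upper bounds.* Let $N=\lfloor(1-\varepsilon)k\rfloor$ and $D_\varepsilon=\int\sqrt{\chi+\varepsilon}$. Choose consecutive cells with $\int_{J_j}\sqrt{\chi+\varepsilon}=D_\varepsilon/N$. Their lengths satisfy
$$\frac{D_\varepsilon}{N\sqrt{\|\varphi'\|_\infty+\varepsilon}}\le|J_j|\le\frac{D_\varepsilon}{N\sqrt\varepsilon}.$$
For small $p$, we have $\sup_{J_j}\chi\le\inf_{J_j}\chi+\varepsilon$, and so $|J_j|^2\sup_{J_j}\chi\le D_\varepsilon^2/N^2$.

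Take $c_j=c_{J_j}$. On $J_j$, let $g=(|\varphi-c_j|+\varepsilon/N)/Z$, where $Z$ makes $g$ a probability density. By (A1),
$$\varepsilon\le NZ\le z_\varepsilon:=D_\varepsilon^2/4+\varepsilon^{3/2}D_\varepsilon+\varepsilon .$$
The hypotheses of Lemma A2 thus hold with an $M$ that does not depend on $p$. The first sum in (A2) is at most $Z^2$, and the second sum is $O(1/N)$. Since $k/\ell\to0$, inequality (5) gives
$$\limsup_{p\to0}\ pk^2V(\varphi,Q)\le z_\varepsilon^2/(1-\varepsilon)^3 .$$
As $\varepsilon\to0$, the right side tends to $D^4/16$.

For (9), take equal cells and $g=1$. The law $Q$ then does not depend on $s$. Let $c_j=1/2$ for the cell containing $s$, $c_j=1$ for earlier cells, and $c_j=0$ for later cells. By (5) and (A2), uniformly in $s$,
$$pV(\mathbf 1_{[0,s]},Q)\le\frac1{4N(1-\varepsilon)}+\frac1\ell+\frac C{\ell^3}.$$
Multiply by $k$, and let $p\to0$ and then $\varepsilon\to0$. All the laws constructed satisfy the support condition. $\square$

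In the rest of the Appendix, Assumptions M, K and P are in force. For a function $w$ on an interval, let $\|w\|_*$ be the sum of $\sup|w|$ and the total variation of $w$. This norm is submultiplicative. For $W=c+w_\delta(Y)\mathbf 1_{[0,1]}(Y)$, put $\|W\|_*=|c|+\max_j\|w_j\|_*$, so that $\|W^2\|_*\le\|W\|_*^2$. If $\Delta$ is continuous and of bounded variation, integration by parts on an interval $J$ gives
$$\Big|\int_Jw\,d\Delta\Big|\le2\|w\|_*\sup_J|\Delta|. \tag{A4}$$

**Lemma A3.** *Let $Q\in\mathcal Q(\kappa)$, $\theta\in\Theta$ and $\varphi=\varphi_\theta$. Then*
$$c\le V(\varphi,Q)\le C\kappa^{-2},\qquad \|a^*\|_\infty\le C\kappa^{-5},\qquad \|W^*_{\varphi,Q}\|_*\le C\kappa^{-7}.$$

*Proof.* The variance of $\varphi_\theta$ under the uniform law is positive and continuous in $\theta$. Together with $\kappa^2\int a^2\le I_Q(a)\le\int a^2$, this gives the first claim and $\|a^*\|_2\le C\kappa^{-2}$.

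Write $a=a^*$, and let $w_1,w_2$ be as in (2). The denominator of $w_2$ is monotone and at least $F^R(0)\ge\kappa$, so $\|w_2\|_*\le C\kappa^{-3}$. Put
$$\zeta(t)=\int_0^tw_1F^L\,dF^R ,$$
which is continuous on $[0,1)$. Equation (1), applied to (6), shows that $a$ has a continuous version on $[0,1)$ and that
$$|Ga+\zeta|\le M:=C\kappa^{-3}.$$

We claim that $|\zeta|\le M$. Suppose that $(t_1,t_2)$ is a component of $\{\zeta>M\}$, so that $\zeta(t_1)=M$. On this interval $a<0$, and hence $(1-t)w_1(t)=\int_t^1a$ is increasing there.

For $t\in(t_1,t_2)$, the inequality $\zeta(t)>\zeta(t_1)$ forces $w_1>0$ somewhere in $(t_1,t)$, and therefore $w_1(t)>0$. So $\zeta$ is nondecreasing on $(t_1,t_2)$ and cannot return to $M$. This means that $t_2=1$. But then $a<0$ on $(t_1,1)$, which gives $w_1<0$ there, a contradiction. The set $\{\zeta<-M\}$ is empty by the same argument.

It follows that $\|w_1\|_\infty\le\|a\|_\infty\le C\kappa^{-5}$. Equation (1) now gives $\|Ga\|_*\le C\kappa^{-5}$. Since $\|1/G\|_*\le4\kappa^{-2}$, we obtain $\|a\|_*\le C\kappa^{-7}$. Finally, $w_1(t)=\int_0^1a(t+u(1-t))\,du$, so $\|w_1\|_*\le\|a\|_*$. $\square$

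**Lemma A4.** *Let $Q,\widetilde Q\in\mathcal Q(\kappa)$, and let $f,\widetilde f$ be lifetime densities with values in $[1/B,B]$. Suppose that the corresponding subdistribution functions satisfy $\max_j\|H_j-\widetilde H_j\|_\infty\le\eta\le1/2$. Then, for every $W$ as above,*
$$\int_0^1\big|\mathbb E_Q[W\mid T=t]-\mathbb E_{\widetilde Q}[W\mid T=t]\big|\,dt\le C\kappa^{-7}\|W\|_*\,\eta\log(1/\eta).$$

*Proof.* We quantify the inversion argument of Patilea and Rolin (2006). Let $S$ be the survival function of $f$, and put $H=H_0+H_1+H_2$ and $\Gamma=F^L-H$. Then
$$H=F^L(1-SS^R),\qquad \Gamma=F^LS^RS,\qquad dH_2=(1-SS^R)\,dF^L,\qquad dH_1=SF^L\,dF^R .$$
Hence, for $0\le t<1$,
$$F^L(t)=\exp\Big(-\int_t^\infty\frac{dH_2}H\Big),\qquad S^R(t)=\frac{\Gamma(0)}{F^L(0)}\exp\Big(-\int_0^t\frac{dH_1}\Gamma\Big).$$

On $[0,\infty)$, both $H$ and $\widetilde H$ are monotone and at least $\kappa^2$. By (A4), the differences $|F^L-\widetilde F^L|$ and $|\Gamma-\widetilde\Gamma|$ are at most $C\kappa^{-4}\eta$ on $[0,1]$. Consequently $|S^R(0)-\widetilde S^R(0)|\le C\kappa^{-5}\eta$.

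On $[0,t]$, the function $1/\widetilde\Gamma$ is a product of three positive monotone functions, and $\widetilde S(t)\ge(1-t)/B$. Its norm $\|\cdot\|_*$ on that interval is thus at most $C\kappa^{-2}/(1-t)$. Therefore
$$\Big|\int_0^t\frac{dH_1}\Gamma-\int_0^t\frac{d\widetilde H_1}{\widetilde\Gamma}\Big|\le\int_0^t\frac{|\Gamma-\widetilde\Gamma|}{\widetilde\Gamma}\,\frac{dF^R}{S^R}+\Big|\int_0^t\frac{d(H_1-\widetilde H_1)}{\widetilde\Gamma}\Big|\le\frac{C\kappa^{-7}\eta}{1-t}.$$
This gives $\sup_{[0,t]}|S^R-\widetilde S^R|\le C\kappa^{-7}\min\{1,\eta/(1-t)\}$.

By (1) and (A4), the integrand in the lemma is at most
$$C\|W\|_*\Big(\sup_{[0,1]}|F^L-\widetilde F^L|+\sup_{[0,t]}|S^R-\widetilde S^R|\Big).$$
Integration over $t$ completes the proof. $\square$

Assumption M gives $\int\psi'(t-\theta)\,dt=\psi(1-\theta)-\psi(-\theta)\ge c$ for $\theta\in[0,1]$. Hence every density $f$ with values in $[1/B,B]$ satisfies
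$$c(\theta'-\theta)\le\int(\varphi_\theta-\varphi_{\theta'})f\le C(\theta'-\theta),\qquad 0\le\theta\le\theta'\le1. \tag{A5}$$
In the next two lemmas, $c_0,C_0,\xi>0$ are fixed, $c_0\le v\le n^{1-\xi}$ and $h^2=r_n(v)$. Their conclusions hold for large $n$, uniformly in $v$ and $Q$.

**Lemma A5.** *Suppose that the nonrandom functions $W_\theta$, $\theta\in\Theta_n$, satisfy*
$$\mathbb E_QW_\theta^2\le C_0v,\qquad |W_\theta|\le v/h^2,\qquad \int\big|\mathbb E_Q[W_\theta\mid T=t]-\varphi_\theta(t)\big|\,dt\le h^2 .$$
*Then, for each $P\in\mathcal P$, the estimator (7) satisfies $\sup_\Omega|\widehat m-m|\le Ch^2$ with probability at least $1-n^{-2}$.*

*Proof.* By P(i) and the third hypothesis, $\mathbb E\widehat\Psi(x,\theta)$ differs from $\int_{\mathbb R^d}K(z)\Psi(x-hz,\theta)\,dz$ by at most $B^2h^2$. By K and P(ii), this integral is $\Psi(x,\theta)+O(h^2)$, uniformly for $x\in\Omega$.

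Each variable $h^{-d}K((x-X_i)/h)W_\theta(O_i)$ has variance at most $Cv/h^d$ and absolute value at most $Cv/h^{d+2}$. Apply Bernstein's inequality to all $\theta\in\Theta_n$ and all $x$ in a grid of $\Omega$ with mesh $n^{-2}$. With probability at least $1-n^{-2}$, at all these points,
$$|\widehat\Psi-\mathbb E\widehat\Psi|\le C\Big(\sqrt{\frac{v\log n}{nh^d}}+\frac{v\log n}{nh^{d+2}}\Big)=2Ch^2 .$$
Both $\widehat\Psi$ and its expectation are Lipschitz in $x$, with constant at most $Cv/h^{d+3}\le Cn$. Since $1/n\le h^2$, on the same event we have $|\widehat\Psi-\Psi|\le Ch^2$ on $\Omega\times\Theta_n$.

Comparing $\widehat m(x)$ with the point of $\Theta_n$ nearest to $m(x)$ gives $|\Psi(x,\widehat m(x))|\le Ch^2+C/n$. Now apply (A5). $\square$

For $\theta\in\Theta$, let $f_\theta$ be the density that is constant on $[0,\theta]$ and on $(\theta,1]$ and satisfies $\int\varphi_\theta f_\theta=0$. Its two values are positive and continuous in $\theta$. We choose $B_0\ge2$ such that $2/B_0\le f_\theta\le B_0/2$ for all $\theta\in\Theta$.

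**Lemma A6.** *Let $\theta\in\Theta$ and $a\in L_0^2$ satisfy*
$$\int\varphi_\theta a=1,\qquad \sup_{\theta'\in\Theta}\Big|\int\varphi_{\theta'}a\Big|\le C_0,\qquad \|a\|_\infty\le h^{-2}.$$

*(i) If $I_Q(a)\le C_0/v$, then $\mathcal R_n(Q)\ge ch^2$.*

*(ii) If $\theta$ is the midpoint of $\Theta$ and $\int Ga^2\le C_0/v$, then $\mathcal R_n^0(Q)\ge ch^2$.*

*Proof.* Fix a smooth function $b$ supported in $(-1/2,1/2)^d$, with $|b|\le1=|b(0)|$. For (i), take $b\ge0$ if $\theta$ is in the left half of $\Theta$, and $b\le0$ otherwise. For (ii), take $b$ with integral zero.

Choose $N\ge(2h)^{-d}$ points $x_j\in\Omega$ at mutual distance at least $h$ in the maximum norm. Then $\log N\ge c\log n$. Let $X$ be uniform. Let $P_0$ have conditional density $f_\theta$, and let $P_j$ have conditional density
$$f_j(t\mid x)=f_\theta(t)+\sigma h^2\,b\Big(\frac{x-x_j}h\Big)a(t),\qquad 1\le j\le N,$$
where $\sigma>0$ is a small constant.

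For small $\sigma$, these laws satisfy P(i) and P(ii). By (A5), the difference $m_j(x)-\theta$ has the sign and the order of $\sigma h^2b((x-x_j)/h)$. Thus P(iii) holds for large $n$. The bumps have disjoint supports, so $\sup_\Omega|m_i-m_j|\ge c\sigma h^2$ for $0\le i<j\le N$.

Under a lifetime density $f$, the observation $O$ has density $\mathbb E_Q[f(T)\mid O]$ with respect to its reference law. For $f=f_\theta$, this density is at least $1/B$. The chi-square divergence of the law of $(X,O)$ under $P_j$ from its law under $P_0$ is therefore at most $B\sigma^2h^{4+d}I_Q(a)$.

In case (ii), all the $P_j$ have the same marginal law of $T$. The laws of $(Y,\delta,X\mathbf 1_{\{\delta=0\}})$ therefore agree on $\{\delta\neq0\}$. On $\{\delta=0\}$ they have densities $G(t)f_j(t\mid x)$. Their chi-square divergence is at most $B\sigma^2h^{4+d}\int Ga^2$.

In both cases, the Kullback–Leibler divergence for $n$ observations is at most $BC_0\sigma^2\log n$. For small $\sigma$, this is at most $(\log N)/10$. Under this bound and for large $N$, Fano's method (Tsybakov, 2009, Theorem 2.5) shows that every estimator errs by at least half the separation, with probability at least $1/2$, under one of $P_0,\dots,P_N$. $\square$

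***Proof of Theorem 3.2.*** Put $\kappa=n^{-\gamma}$. By Lemma A3, every law in $\mathcal Q(\kappa)$ has $c\le\mathcal V\le n^{1/2}$ for large $n$. For $v\ge c$ and $h^2=r_n(v)$,
$$\kappa^7v/h^2\ge c'\,n^{-7\gamma}(n/\log n)^{2/(4+d)}\longrightarrow\infty. \tag{A6}$$

For the lower bound, let $v=\mathcal V(Q)$ and choose $\theta$ with $V(\varphi_\theta,Q)\ge v/2$. Set $a=a^*/V(\varphi_\theta,Q)$. Then $\int\varphi_\theta a=1$ and $I_Q(a)\le2/v$. By (4), $|\int\varphi_{\theta'}a|\le\sqrt2$ for all $\theta'\in\Theta$. Lemma A3 and (A6) give $\|a\|_\infty\le h^{-2}$. Thus Lemma A6(i) applies.

For the upper bound, we use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990):
$$\mathbb P(\|H_{j,n}-H_j\|_\infty>u)\le2e^{-2n_1u^2}.$$
The true marginal density of $T$, paired with $Q$, is a candidate for $(\widehat f,\widehat Q)$. So, with probability at least $1-Cn^{-2}$, Lemma A4 applies with $\widetilde Q=\widehat Q$ and $\eta=5\sqrt{\log n/n}$. Condition on the first $n_1$ observations, within this event. For a large constant $C$, put
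$$\rho=C\kappa^{-21}\eta\log(1/\eta).$$
Since $21\gamma<1/10$, we have $\rho=o(n^{-2/5})$.

Fix $\theta\in\Theta$. Let $U=U_{a^*}$ and $V=V(\varphi_\theta,Q)$. Let $\widehat a$, $\widehat U$ and $\widehat V$ be the counterparts of $a^*$, $U$ and $V$ under $\widehat Q$. Lemmas A3 and A4, applied to $U$ and $U^2$, give
$$\widehat V=\int\varphi_\theta\widehat a=\int\widehat a(t)\,\mathbb E_Q[U\mid T=t]\,dt\le\mathbb E_{\widehat Q}[U\widehat U]+\rho\le\sqrt{(V+\rho)\widehat V}+\rho .$$
As $V,\widehat V\ge c$, this implies $\widehat V\le2V$ for large $n$. Hence $v:=\mathcal V(\widehat Q)\le2\mathcal V(Q)$.

Now apply the same lemmas to $W_\theta=W^*_{\varphi_\theta,\widehat Q}$ and to $W_\theta^2$. They give
$$\mathbb E_QW_\theta^2\le\widehat V+C\le Cv,\qquad \int\big|\mathbb E_Q[W_\theta\mid T=t]-\varphi_\theta(t)\big|\,dt\le\rho\le h^2 .$$
The last inequality holds because $h^2\ge cn^{-2/5}$. Also $|W_\theta|\le C\kappa^{-7}\le v/h^2$ by (A6). Lemma A5, applied conditionally to the remaining observations, proves (10).

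The loss is at most $1$, so the bound on the risk follows. The almost sure statement follows from the Borel–Cantelli lemma. $\square$

***Proof of Theorem 3.3.*** For (11), put $v=1/(pk^2)$. For large $n$, we have $1\le v\le n^{1-\xi}$ and $k\le\log n$. In particular $k^2h^2\to0$.

Let $\theta$ be the midpoint of $\Theta$, and let $p(Q)\le p$. By M, $\int\sqrt{\varphi_\theta'}>0$. For a small fixed $\varepsilon$, the direction $a$ in (A3) therefore satisfies
$$\int\varphi_\theta a\ge c/k,\qquad |a|\le1,\qquad \|A\|_\infty\le C/k,\qquad I_Q(a)\le2p .$$
Set $\widetilde a=a/\int\varphi_\theta a$. Then $\|\widetilde a\|_\infty\le Ck\le h^{-2}$ and $I_Q(\widetilde a)\le C/v$. Integration by parts gives $|\int\varphi_{\theta'}\widetilde a|\le C$ for all $\theta'\in\Theta$. Lemma A6(i) yields the lower bound in (11).

For the upper bound, apply Lemma A2 with $\varepsilon=1/8$, $M=1$, equal cells and $g=1$. This gives $Q_n\in\mathcal Q(p/2)$ with $p(Q_n)\le p$. For each $\theta\in\Theta$, take the $c_j$ to be the midpoint values of $\varphi_\theta$. The resulting unbiased transformations satisfy
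$$\mathbb E_{Q_n}W_\theta^2\le Cv,\qquad |W_\theta|\le C/p=Cvk^2\le v/h^2 .$$
Lemma A5 gives the upper bound in (11). By (5), we also have $\mathcal V(Q_n)\le Cv$. If $p\ge2n^{-\gamma}$, then $Q_n\in\mathcal Q(n^{-\gamma})$, and Theorem 3.2 gives the assertion about $\widehat m^*$.

For (12), put $v=1/p$. Let $\theta$ be the midpoint of $\Theta$, and let $a$ be the multiple of $\varphi_\theta-\int\varphi_\theta$ with $\int\varphi_\theta a=1$. This function is bounded by a constant, so $\int Ga^2\le Cp$ whenever $p(Q)\le p$. Lemma A6(ii) gives the lower bound.

For the upper bound, take $F^L=2p$ and $S^R=1/2$ on $[0,1]$, and apply Lemma A5 to $W_\theta=\mathbf 1_{\{\delta=0\}}\varphi_\theta(Y)/p$. The resulting estimator uses no covariate of a censored subject. $\square$
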